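\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\sinc}{sinc}

\title{Short Proofs of Order-Optimal Regret in\\ Collaborative Kernel-based Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salgia, Vakili and Zhao showed that their policy CEPE has order-optimal regret, up to logarithmic factors, in kernel-based bandits with personalized rewards. We give short proofs of both halves of this result. The upper bound follows from one moment estimate, because the regression weights lie in a small polytope with few vertices. The lower bound follows from adding a modulated sinc function to a baseline instance with either sign. It treats Mat\'ern and squared exponential kernels, any number of clients, and any compact domain with nonempty interior at once. We also show that the upper bound, as originally printed, needs a condition on the exploration schedule, and that its stated logarithmic exponent needs a suitable regularization parameter.
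\end{abstract}

\section{Introduction}

\subsection{Kernel-based Bandits with Personalized Rewards}

In a kernel-based bandit, a learner maximizes an unknown element of a Reproducing Kernel Hilbert Space (RKHS) from noisy evaluations. Salgia, Vakili and Zhao~\cite{SVZ} introduced a version with $K$ clients. Each client can evaluate only its own function, but is rewarded by a mixture of that function and the average of all $K$ functions. A client must therefore sometimes query points that are bad for itself, because the answers matter to others.

Their policy, Collaborative Exploration with Personalized Exploitation (CEPE), sets aside a predetermined set of rounds for this purpose. Their main theorem~\cite[Theorem~3.1]{SVZ} bounds its regret over $T$ rounds by $\tilde\cO(KT^{2/(3-\kappa)})$, where $\kappa$ is the growth exponent of the information gain. A lower bound~\cite[Theorem~5.1]{SVZ} shows that this power of $T$ is optimal for Mat\'ern and squared exponential (SE) kernels.

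\subsection{Main Contributions}

We prove the upper bound from first principles. The noise enters the posterior mean through a deterministic weight vector $w(x)$. All these vectors lie in one small polytope, so the noise over the whole domain is bounded by its largest value at a vertex. We take a single moment of this maximum, sum over clients and rounds, and apply Markov's inequality once. The proof needs no confidence-interval theorem and no log-determinant inequality. It does not discretize the unknown functions or their random estimates, so it needs no bound on the RKHS norm of a posterior mean. It takes no union bound over clients or rounds, which also removes a $\log K$ hidden in the original bound.

For the lower bound we use a different construction. At every point, the regrets for $u$ and for $-u$ add up to $\max u-\min u$, so we never have to track where a client in need of information plays. Also, the squares of our perturbations sum to at most a multiple of the regret paid by a client who supplies that information. These two pointwise facts replace the partition into cells, the cell counts, the tail-sum lemma for bump functions, the horizon-dependent domain, and the separate treatment of $K>2$ in~\cite{SVZ}.

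Read literally, \cite[Theorem~3.1]{SVZ} is false in two respects, and our statement corrects both. First, it allows a schedule that postpones nearly all exploration. We prove a bound for every schedule, which takes the printed form when exploration is not postponed. Second, its factor $(\log(T/\delta))^{1/3}$ can fail if the regularization parameter, left unspecified there, is held fixed. We obtain the printed rate by choosing that parameter. Appendix~\ref{app:examples} gives both counterexamples. We do not revisit the sparse variant S-CEPE.

\subsection{Related Work}

The schedule of CEPE descends from~\cite{DSEE}, and its sampling rule from the maximum variance reduction algorithm analyzed by Vakili et al.~\cite{MVR}. Our upper bound keeps two ingredients of~\cite{MVR}: the split of the posterior variance into bias and noise, which we use in its classical kriging form, and the averaging argument for greedy sampling. The closest precedent for the polytope is the work of Teutsch et al.~\cite{Teutsch}. For H\"older kernels, they discretize the weights and control the on-grid and off-grid terms by separate concentration bounds. The polytope merges these two terms and needs no H\"older condition. Bounding a maximum through a high moment is a standard device. Tuning the regularization to improve regret appears in~\cite{Whitehouse}. Information gain bounds in terms of the ratio of sample size to regularization are proved in~\cite{Janz} under approximation hypotheses on the kernel.

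Band-limited hard instances are due to Scarlett et al.~\cite{SBC}, on whose construction~\cite{SVZ} builds. Cai and Scarlett~\cite{CS} simplified the single-learner argument, keeping cells and tail sums for the SE kernel. Ma and Scarlett~\cite{MS} treat general kernels through optimal design. Like us, they bound the divergence by a pointwise average of squared perturbations, and they use a pair of opposite functions in one subcase. Their work and~\cite{Iwazaki} improve the logarithmic factor for a single learner with the SE kernel; we do not pursue that improvement. The way costly information leads to a $T^{2/3}$ rate is familiar from partial monitoring~\cite{CLS}. Finite-armed versions of the personalized problem are studied in~\cite{Shi,Reda}.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Let $k$ be a kernel on $\cX\subset\R^d$ with $0<\sup_x k(x,x)\le1$, and put $\phi(x)=k(\cdot,x)$. We write $\|\cdot\|$ for the RKHS norm, $|\cdot|$ for the Euclidean norm, and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable $Y$. In round $t$, each of $K\ge2$ clients queries a point $x_{i,t}$ and observes $h_i(x_{i,t})+\epsilon_{i,t}$. Given $\alpha_1,\dots,\alpha_K\in(0,1)$, the personalized rewards and the regret are
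\[
f_i=\alpha_ih_i+\frac{1-\alpha_i}{K}\sum_{j=1}^Kh_j,
\qquad
\Reg(T)=\sum_{i=1}^K\sum_{t=1}^T\Big(\max_{\cX}f_i-f_i(x_{i,t})\Big).
\]
As in~\cite{SVZ}, the maxima in the model and in the policy are assumed to be attained. The model has three standing assumptions.

\begin{assumption}\label{as:norm}
$\|h_i\|\le B_i$ for every $i$. We put $B=\max_iB_i$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise variables are independent and $R$-sub-Gaussian: $\E e^{\zeta\epsilon_{i,t}}\le e^{\zeta^2R^2/2}$ for all $\zeta\in\R$.
\end{assumption}

\begin{assumption}\label{as:grid}
For each integer $m\ge1$ there is a grid $\cD\subset\cX$ of at most $C_0m^{d/2}$ points such that $|f(x)-f([x])|\le m^{-1/2}$ whenever $\|f\|\le1$ and $x\in\cX$. Here $[x]$ is the nearest grid point, with ties broken in a fixed order.
\end{assumption}

The proof in~\cite{SVZ} uses Assumption~\ref{as:grid} with a common grid, as above, although the wording there lets the grid depend on $f$. Our proof covers that reading too (Remark~\ref{rem:grid}).

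\subsection{Preliminaries on GP Models}

Fix a regularization parameter $\lambda>0$, points $z_1,\dots,z_n$ and observations $y\in\R^n$. Let $G=[k(z_r,z_s)]_{r,s}$ and $\mathbf k(x)=[k(z_s,x)]_s$. The weights, posterior mean and posterior variance of the Gaussian process (GP) model are
\[
w(x)=(G+\lambda I)^{-1}\mathbf k(x),\qquad
\mu_n(x)=w(x)\cdot y,\qquad
\sigma_n^2(x)=k(x,x)-w(x)\cdot\mathbf k(x).
\]
We use one identity:
\begin{equation}\label{eq:var}
\sigma_n^2(x)=\min_{a\in\R^n}\Big\{\Big\|\phi(x)-\sum_{s=1}^na_s\phi(z_s)\Big\|^2+\lambda|a|^2\Big\},
\quad\text{attained at }a=w(x).
\end{equation}
It holds because the expression in braces equals $k(x,x)-2a\cdot\mathbf k(x)+a^\top(G+\lambda I)a$.

Following~\cite{SVZ}, the maximal information gain is $\gamma_n=\sup_{z_1,\dots,z_n}\sum_{s=1}^n\sigma_{s-1}^2(z_s)$. We write $\gamma_n(\lambda)$ when $\lambda$ matters. It is non-decreasing in $n$, and $\gamma_1=\sup_xk(x,x)$ does not depend on $\lambda$.

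\section{The CEPE Policy}

\subsection{Algorithm Description}

CEPE takes a non-decreasing schedule of positive integers $N_t$. Round $t$ is an exploration round if fewer than $N_t$ earlier rounds were, and an exploitation round otherwise.\footnote{A real schedule is equivalent to $\lceil N_t\rceil$, or to $\lfloor N_t\rfloor+1$ if the comparison is not strict.} The GP model of each $h_i$ uses only the exploration data of client $i$.
\begin{itemize}
\item In an exploration round, each client queries a maximizer of its posterior variance and shares the result.
\item In an exploitation round, client $i$ queries a maximizer of $\alpha_i\mu^{(i)}+\frac{1-\alpha_i}{K}\sum_j\mu^{(j)}$, where $\mu^{(j)}$ is the current posterior mean of $h_j$.
\end{itemize}
The variance rule, including its tie-breaking, does not look at the observations. We may therefore treat the exploration points as deterministic.

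We call a schedule \emph{regular} if $N_t\ge c_0(t/T)N_T$ for all $t\le T$, where $c_0>0$ is a constant. For example, $N_t=\lceil At^a\rceil$ is regular with $c_0=1/2$ for every $a\in[0,1]$ and $A\ge1$, even if $A$ depends on $T$.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:norm}--\ref{as:grid} hold. Let $T\ge8$, $\delta\in(0,1)$ and $L=\log(T/\delta)$. For every schedule and every $\lambda>0$, with probability at least $1-\delta$, CEPE satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le2BKN_T+CK\Big(1+\sqrt{L/\lambda}\Big)\sum_{t=1}^T\sqrt{\frac{\gamma_{N_t}}{N_t}},
\end{equation}
where $C$ depends only on $B,R,d,C_0,\gamma_1$. For regular schedules this gives the following bounds.
\begin{enumerate}
\item[(a)] For any fixed $\lambda$,
\[
\Reg(T)=\cO\Big(KN_T+KT\sqrt{\frac{\gamma_{N_T}}{N_T}\log\frac T\delta}\Big).
\]
\item[(b)] If $\gamma_n(1)=\cO(n^\kappa)$ with $\kappa\in(0,1]$, then $\lambda=\lceil L\rceil$ and $N_T=\Theta(T^{\frac2{3-\kappa}}L^{\frac13})$ give
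\[
\Reg(T)=\cO\Big(KT^{\frac2{3-\kappa}}\big(\log(T/\delta)\big)^{\frac13}\Big).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the two bounds of~\cite[Theorem~3.1]{SVZ}. In outline, after $n$ exploration rounds the posterior variance is at most $\gamma_n/n$ everywhere. By~\eqref{eq:var}, this controls both the bias and the length of $w(x)$. The coordinates of $w$ are themselves RKHS functions, so Assumption~\ref{as:grid} places $w(\cX)$ in a polytope with polynomially many vertices. Their number costs only a constant factor in the $L$-th moment norm. The complete proof is in Appendix~\ref{app:upper}.

\begin{remark}
By~\eqref{eq:var}, $\gamma_n(\lambda)$ and $\gamma_n(1)$ differ by a factor of at most $\max\{\lambda,1/\lambda\}$, so $\kappa$ is the same for all fixed $\lambda$. If $\lambda$ must stay fixed, part (a) with $N_T=\Theta((T^2L)^{1/(3-\kappa)})$ gives regret $\cO(K(T^2L)^{1/(3-\kappa)})$.
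\end{remark}

\section{Regret Lower Bound}

Let $\alpha_*=\max_i\min\{\alpha_i,1-\alpha_i\}$. The next theorem allows randomized policies and unlimited communication.

\begin{theorem}\label{thm:lower}
Let $\cX$ be compact with nonempty interior, let $k$ be a Mat\'ern-$\nu$ or SE kernel, and let the noise be $\mathcal N(0,R^2)$ with $R>0$. For all $K\ge2$, all $\alpha_1,\dots,\alpha_K$ and all $T\ge T_0$, there is a distribution on finitely many instances satisfying Assumption~\ref{as:norm} under which every policy has
\[
\E\,\Reg(T)\ge
\begin{cases}
c\,\alpha_*T^{\frac{2\nu+d}{3\nu+d}}&\text{(Mat\'ern)},\\[2pt]
c\,\alpha_*T^{2/3}(\log T)^{d/6}&\text{(SE)}.
\end{cases}
\]
The constants $c>0$ and $T_0$ depend only on $k$, $\cX$, $R$ and $\min_iB_i>0$.
\end{theorem}

These are the rates of~\cite[Theorem~5.1]{SVZ}, whose hard instance is also random and lives on a particular union of two cubes. For fixed $\lambda$, one has $\gamma_n=\cO(n^{d/(2\nu+d)})$ for Mat\'ern kernels and $\gamma_n=\cO(\log^{d+1}n)$ for the SE kernel~\cite{Janz}. The two theorems therefore match in $T$ up to logarithmic factors. The proof is in Appendix~\ref{app:lower}.

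\section{Conclusion}

The upper bound for CEPE rests on the fact that its regression weights are fixed before any reward is seen. The lower bound rests on an instance in which the information one group of clients needs is bounded by the regret another group pays. The logarithmic gap between the two bounds, and the optimal dependence on $K$, are not settled here.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following estimate, proved in Section~\ref{sec:moment}.

\begin{lemma}\label{lem:moment}
Let $\mu_n$ be a client's posterior mean of its function $h$ after $n$ exploration rounds. For $p\ge\max\{2,\log n\}$,
\[
\Big\|\sup_{\cX}|\mu_n-h|\Big\|_p\le C'\Big(1+\sqrt{p/\lambda}\Big)\sqrt{\gamma_n/n},
\]
where $C'$ depends only on $B,R,d,C_0,\gamma_1$.
\end{lemma}

There are at most $N_T$ exploration rounds. Since $|f_i|\le B$, they cost at most $2BKN_T$.

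In an exploitation round $t$, every client has exactly $N_t<T$ exploration samples. Let $Z_{j,t}=\sup_{\cX}|\mu^{(j)}-h_j|$. Maximizing an estimate loses at most twice its uniform error, so client $i$ loses at most
\[
2\Big(\alpha_iZ_{i,t}+\frac{1-\alpha_i}{K}\sum_{j=1}^KZ_{j,t}\Big).
\]
By the triangle inequality and Lemma~\ref{lem:moment} with $p=L$, the total exploitation regret $Y$ satisfies
\[
\|Y\|_L\le2C'K\Big(1+\sqrt{L/\lambda}\Big)\sum_{t=1}^T\sqrt{\gamma_{N_t}/N_t}.
\]
Markov's inequality gives $\bP(Y>e\|Y\|_L)\le e^{-L}\le\delta$, which proves~\eqref{eq:main}. For a regular schedule,
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\sqrt{\frac{\gamma_{N_t}}{N_t}}
\le\sqrt{\frac{\gamma_{N_T}}{c_0N_T}}\sum_{t=1}^T\sqrt{\frac Tt}
\le2T\sqrt{\frac{\gamma_{N_T}}{c_0N_T}},
\end{equation}
which proves (a). Part (b) is proved in Section~\ref{sec:rate}.

\subsection{Proof of Lemma~\ref{lem:moment}}\label{sec:moment}

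Put $\rho=\sqrt{\gamma_n/n}$. Adding points can only lower the minimum in~\eqref{eq:var}. Hence the greedy choice of the points $z_s$ gives, for every $x$,
\[
n\sigma_n^2(x)\le\sum_{s=1}^n\sigma_{s-1}^2(x)\le\sum_{s=1}^n\sigma_{s-1}^2(z_s)\le\gamma_n.
\]
So at $a=w(x)$ both terms in~\eqref{eq:var} are at most $\rho^2$. Writing $\epsilon\in\R^n$ for the noise, we get $|w(x)|\le\rho/\sqrt\lambda$ and
\begin{equation}\label{eq:error}
|\mu_n(x)-h(x)|=\Big|\Big\langle h,\sum_sw_s(x)\phi(z_s)-\phi(x)\Big\rangle+w(x)\cdot\epsilon\Big|\le B\rho+|w(x)\cdot\epsilon|.
\end{equation}

Each coordinate $w_s$ is a linear combination of $\phi(z_1),\dots,\phi(z_n)$, with
\[
\|w_s\|^2=\big[(G+\lambda I)^{-1}G(G+\lambda I)^{-1}\big]_{ss}\le1/\lambda.
\]
Assumption~\ref{as:grid} with $m=n^3$ therefore gives
\begin{equation}\label{eq:net}
\sum_{s=1}^n|w_s(x)-w_s([x])|\le(\lambda n)^{-1/2}.
\end{equation}
Thus every $w(x)$ lies in the convex hull of the deterministic set
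\[
V=\big\{w(z)\pm(\lambda n)^{-1/2}e_s:\ z\in\cD,\ 1\le s\le n\big\},
\]
where $e_1,\dots,e_n$ is the standard basis. This set has at most $2C_0n^{1+3d/2}$ elements. Each has length at most $(\rho+n^{-1/2})/\sqrt\lambda\le(1+\gamma_1^{-1/2})\rho/\sqrt\lambda$.

The variable $v\cdot\epsilon$ is $R|v|$-sub-Gaussian, so $\E|v\cdot\epsilon|^p\le2(R|v|\sqrt p)^p$.\footnote{If $\xi$ is $\tau$-sub-Gaussian, take expectations in $|\xi|^p\le(p/(e\zeta))^p(e^{\zeta\xi}+e^{-\zeta\xi})$ with $\zeta=\sqrt p/\tau$.} By convexity, $\sup_x|w(x)\cdot\epsilon|^p\le\sum_{v\in V}|v\cdot\epsilon|^p$. Hence
\[
\Big\|\sup_x|w(x)\cdot\epsilon|\Big\|_p\le\big(4C_0n^{1+3d/2}\big)^{1/p}\,R\big(1+\gamma_1^{-1/2}\big)\rho\sqrt{p/\lambda}.
\]
The first factor is bounded because $p\ge\max\{2,\log n\}$. Together with~\eqref{eq:error}, this proves the lemma.\qed

\begin{remark}\label{rem:grid}
Suppose that the grid in Assumption~\ref{as:grid} may depend on $f$. Take one grid for each of the $n$ functions $\sqrt\lambda\,w_s$, with $m=4n^3$. The nearest points to $x$ in these grids are determined by the signs of $J\le nC_0^2m^d$ affine functions $|x-z|^2-|x-z'|^2$. An arrangement of $J$ hyperplanes in $\R^d$ has at most $(2J+1)^d$ sign patterns. Let $\cD$ contain one point of $\cX$ for each pattern that occurs, and let $[x]$ be the point with the pattern of $x$. Then $\sqrt\lambda\,|w_s(x)-w_s([x])|\le2m^{-1/2}=n^{-3/2}$. So~\eqref{eq:net} holds with a set $\cD$ of size polynomial in $n$, which is all that the proof needs.
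\end{remark}

\subsection{Proof of Part (b)}\label{sec:rate}

Suppose that $\gamma_n(1)\le An^\kappa$ for all $n$. We claim that, for every integer $\lambda\ge1$,
\begin{equation}\label{eq:piles}
\gamma_n(\lambda)\le A\lambda^{1-\kappa}n^\kappa.
\end{equation}
Deal any points $z_1,\dots,z_n$ in order into $\lambda$ piles. For each pile, compute the posterior variance at the next point $z_s$ given that pile alone, with regularization $1$. Put $z_s$ on the pile where this variance is largest.

The $\lambda$ corresponding minimizers in~\eqref{eq:var}, viewed as vectors $a^{(1)},\dots,a^{(\lambda)}\in\R^{s-1}$, have disjoint supports. Their average $a$ thus satisfies $\lambda|a|^2=\frac1\lambda\sum_r|a^{(r)}|^2$. Insert $a$ in~\eqref{eq:var} and use convexity of the first term. This shows that $\sigma_{s-1}^2(z_s)$, with regularization $\lambda$, is at most the average of the pile variances, and so at most the chosen one. Summing over $s$ gives at most $\sum_rAn_r^\kappa\le A\lambda(n/\lambda)^\kappa$, where $n_r$ are the final pile sizes. This proves~\eqref{eq:piles}.

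With $\lambda=\lceil L\rceil$, the bounds~\eqref{eq:main}, \eqref{eq:sum} and~\eqref{eq:piles} give
\[
\Reg(T)=\cO\Big(KN_T+KT(L/N_T)^{\frac{1-\kappa}2}\Big).
\]
For the stated $N_T$, the two terms have orders $KT^{2/(3-\kappa)}L^{1/3}$ and $KT^{2/(3-\kappa)}L^{(1-\kappa)/3}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $b=\min_iB_i/3$. The positive constants $c,C$ depend only on $k,\cX,R,b$ and may change from line to line.

\subsection{Constructing functions in the RKHS}

We use two textbook facts about both kernels. First, $k(x,x')=F(|x-x'|^2)$, where $F(0)=1$ and $F'$ is continuous and negative on $(0,\infty)$. Second, restriction from $\R^d$ to $\cX$ does not increase the RKHS norm, and a continuous $u\in L^2(\R^d)$ satisfies
\begin{equation}\label{eq:fourier}
\|u\|^2\le\int_{\R^d}\frac{|\hat u(\xi)|^2}{S(\xi)}\,d\xi,
\qquad
S(\xi)\ge\begin{cases}c(1+|\xi|^2)^{-\nu-d/2}&\text{(Mat\'ern)},\\ ce^{-C|\xi|^2}&\text{(SE)}.\end{cases}
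\end{equation}
Here $S$ is the spectral density of $k$, and the Fourier transform uses $e^{-2\pi i\xi\cdot x}$; see~\cite[Theorem~10.12]{Wendland}.

Translate, rotate and rescale so that the diameter of $\cX$ is attained by the points $0$ and $e_1$. This changes only the lengthscale of $k$. Every $x\in\cX$ now has $|x|\le1$ and first coordinate $x^{(1)}\in[0,1]$. Define
\[
\psi(x)=k(x,-e_1)=F\big(1+2x^{(1)}+|x|^2\big),\qquad v(x)=\sin(\pi x^{(1)}).
\]
Then $\|\psi\|\le1$. On $\cX$ the argument of $F$ lies between $1+2x^{(1)}$ and $4-2(1-x^{(1)})$. Hence $\psi(0)-\psi(x)\ge cx^{(1)}$ and $\psi(x)-\psi(e_1)\ge c(1-x^{(1)})$. Since $v(x)^2\le\pi\min\{x^{(1)},1-x^{(1)}\}$,
\begin{equation}\label{eq:gap}
\max_{\cX}(s\psi)-s\psi(x)\ge c\,v(x)^2\qquad(x\in\cX,\ s=\pm1).
\end{equation}

For a small constant $c_1>0$, set
\[
M=\begin{cases}\lfloor c_1T^{1/(3\nu+d)}\rfloor&\text{(Mat\'ern)},\\ \lfloor c_1\sqrt{\log T}\rfloor&\text{(SE)},\end{cases}
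\qquad\eta=(M^d/T)^{1/3}.
\]
Fix a closed cube in the interior of $\cX$; on it, $v\ge c$. Let $\Lambda$ be the set of points of $M^{-1}\Z^d$ in this cube, so that $|\Lambda|\ge cM^d$ for large $T$. With $\sinc t=\sin(\pi t)/(\pi t)$, define
\[
u_z(x)=\eta\,v(x)\prod_{l=1}^d\sinc\big(M(x^{(l)}-z^{(l)})\big),\qquad z\in\Lambda.
\]
Parseval's identity for $\xi\mapsto e^{2\pi it\xi}$ on $[-\frac12,\frac12]$ reads $\sum_{j\in\Z}\sinc^2(t-j)=1$. Therefore
\begin{equation}\label{eq:u}
\sum_{z\in\Lambda}u_z(x)^2\le\eta^2v(x)^2,
\qquad
\max_{\cX}u_z-\min_{\cX}u_z\ge u_z(z)-u_z(0)\ge c\eta.
\end{equation}
Also, $\hat u_z$ is supported in $[-M,M]^d$, and $\int u_z^2\le\eta^2M^{-d}$. By~\eqref{eq:fourier}, $\|u_z\|^2$ is at most $C\eta^2M^{2\nu}=C(M^{3\nu+d}/T)^{2/3}$ for Mat\'ern kernels, and at most $C\eta^2e^{CM^2}$ for the SE kernel. In both cases $\|u_z\|\le b$ when $c_1$ is small and $T$ is large.

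\subsection{Bounding the regret}

\paragraph{The instances.}
Order the clients so that $\alpha_1\le\dots\le\alpha_K$. Let $q$ be an index attaining $\alpha_*$, and put $m=\min\{q,K-1\}$. Then $1-\alpha_i\ge\alpha_*$ for $i\le m$, and $\alpha_j\ge\alpha_*$ for $j>m$. Set $s_i=0$ for $i\le m$ and $s_j=(-1)^j$ for $j>m$. The baseline instance, labelled $0$, is
\[
h_i=b\Big(s_i+\theta-\frac\theta{\alpha_i}\Big)\psi,
\qquad
\theta=\frac{\sum_js_j}{\sum_j1/\alpha_j}.
\]
Since $|\theta|\le\alpha_1$, we have $\|h_i\|\le2b$. The average of the $h_i$ is $b\theta\psi$, so $f_i=b\alpha_is_i\psi$.

The instance $(z,\pm)$ adds $\pm u_z$ to $h_j$ for every $j>m$. It satisfies Assumption~\ref{as:norm}, and its rewards for $i\le m$ are $f_i=\pm(1-\alpha_i)\frac{K-m}Ku_z$.

\paragraph{Two deterministic inequalities.}
Subscripts now denote the instance. For every sequence of queries, \eqref{eq:gap} and~\eqref{eq:u} give
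\begin{align}
\Reg_0&\ge c\alpha_*\sum_{j>m}\sum_{t=1}^Tv(x_{j,t})^2,\label{eq:pay}\\
\Reg_{z,+}+\Reg_{z,-}&\ge\alpha_*T\,\frac{m(K-m)}K\Big(\max_{\cX}u_z-\min_{\cX}u_z\Big)\ge2r,\label{eq:pm}
\end{align}
where $r=c\alpha_*T\eta$ and we used $m(K-m)/K\ge1/2$.

\paragraph{Change of measure.}
Fix a policy, and let $\bP_0$ and $\bP_{z,\pm}$ be the laws of the full history. By the chain rule, the Kullback--Leibler divergence of $\bP_0$ from $\bP_{z,\pm}$ is, for either sign,
\[
D_z=\frac1{2R^2}\,\E_0\sum_{j>m}\sum_{t=1}^Tu_z(x_{j,t})^2.
\]
By~\eqref{eq:u}, \eqref{eq:pay} and $T\eta^3=M^d$, there is a constant $C_1\ge1$ with
\begin{equation}\label{eq:kl}
\frac r{|\Lambda|}\sum_{z\in\Lambda}D_z\le\frac{Cr\eta^2}{\alpha_*M^d}\,\E_0\Reg_0\le C_1\E_0\Reg_0.
\end{equation}
By~\eqref{eq:pm}, one of the events $\{\Reg_{z,+}\ge r\}$ and $\{\Reg_{z,-}\ge r\}$ always occurs, so their $\bP_0$-probabilities sum to at least $1$. By Pinsker's inequality, passing from $\bP_0$ to $\bP_{z,\pm}$ changes a probability by at most $\sqrt{D_z/2}$. Regret is nonnegative, so
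\[
\E_{z,+}\Reg_{z,+}+\E_{z,-}\Reg_{z,-}\ge r\big(1-\sqrt{2D_z}\big)\ge r\big(\tfrac12-D_z\big).
\]
Averaging over $z$ and using~\eqref{eq:kl} gives
\[
C_1\E_0\Reg_0+\frac1{|\Lambda|}\sum_{z\in\Lambda}\big(\E_{z,+}\Reg_{z,+}+\E_{z,-}\Reg_{z,-}\big)\ge\frac r2.
\]
Draw the baseline with probability $1/3$, and each other instance with probability $1/(3|\Lambda|)$. This distribution does not depend on the policy, and under it
\[
\E\,\Reg(T)\ge\frac r{6C_1}=c\alpha_*T^{2/3}M^{d/3}.
\]
Substituting $M$ gives both rates.\qed

\section{Supplemental Examples}\label{app:examples}

These examples show why Theorem~\ref{thm:upper} differs from the printed statement in~\cite{SVZ}. They are not used in the proofs above. In both, $K=2$, $\lambda=1$, and $h_1=h_2=h$, so that $f_1=f_2=h$.

\paragraph{Part (a) fails for general schedules.}
Take $\cX=\{0,1\}$, the identity kernel and no noise. A point visited $r$ times has variance $1/(1+r)$, so $\gamma_n=\cO(\log n)$. Break ties in favor of $0$, and let $h(1)=1$ and $h(0)=1-1/(2m^2)$. After $2m-1$ exploration rounds,
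\[
\mu(0)=\frac m{m+1}h(0)>\frac{m-1}m=\mu(1),
\]
so exploitation selects the wrong point.

Let $m_1=2$, $m_{l+1}=m_l^8$, $T_0=1$ and $T_l=m_l^{12}$. Define a single schedule by $N_t=2m_l-1$ for $T_{l-1}\le t<T_l$. At horizon $T=T_l$ with $m=m_l$, all but $o(T)$ rounds exploit the wrong point, so the regret is $\Omega(T^{5/6})$. But $N_T=\Theta(T^{2/3})$, so for fixed $\delta$ the bound in (a) would be $\cO(T^{2/3}\log T)$, uniformly over $\|h\|\le\sqrt2$.

\paragraph{Part (b) fails for fixed $\lambda$.}
Take $\cX=\{1/j:j\ge1\}$, the diagonal kernel with $k(1/j,1/j)=j^{-2}$, and standard Gaussian noise. Since $|f(1/j)|\le\|f\|/j$, the points with $j\le\lceil2\sqrt m\rceil$ form a grid satisfying Assumption~\ref{as:grid}. After $r$ visits to $1/j$, its posterior variance is $1/(j^2+r)$, and its posterior mean is the sum of its observations divided by $j^2+r$. There are $\Theta(A^{3/2})$ pairs $(j,r)$ with $j^2+r\le A$. Hence $\gamma_n=\Theta(n^{1/3})$, and $N$ greedy steps visit each of the points $1$ and $1/2$ a total of $\Theta(N^{2/3})$ times.

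Let $\delta=1/T$, and use the constant schedule $N_t=N=\Theta(T^{3/4}L^{1/3})$, as (b) prescribes for $\kappa=1/3$. Let $h(1)=\Delta=c_2N^{-1/3}\sqrt L$, and let $h=0$ elsewhere. After exploration, client $1$'s estimate at $1/2$ minus its estimate at $1$ is Gaussian, with mean at least $-\Delta$ and variance $\Theta(N^{-2/3})$. For small $c_2$ and large $T$, it is positive with probability at least $T^{-1/2}>\delta$. On that event the regret is at least $(T-N)\Delta=\Omega(T^{3/4}L^{7/18})$, which is not $\cO(T^{3/4}L^{1/3})$.

\end{document}
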